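\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}

\title{Parallel Linear Search with no Coordination:\\ The Exact Trade-off between Random and Adversarial Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Korman and Rodeh studied $k$ identical, non-communicating searchers that look for a treasure placed uniformly at random in one of $M$ ordered boxes. Writing $T(x)$ for the expected time to find box $x$, they showed that the least possible average of $T(x)/x$ tends to $\frac{3k-1}{k(k+1)}$ as $M$ grows. When an adversary places the treasure, the best ratio is known to be $\frac{4k}{(k+1)^2}$. For large $k$, these are three and four times the ratio obtained with full coordination.

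For every fixed $k\ge2$ and $M\to\infty$, we determine in closed form the entire trade-off between the two measures. Every algorithm that is optimal on average has no speed-up in the worst case. On the other hand, the best worst-case factor, which tends to $4$, can be combined with an average factor tending to $3+1/e$, and with nothing smaller. Logarithmic memory suffices at a dense set of points of the trade-off, including both ends. In particular, it suffices for the exact bound of Korman and Rodeh, whose optimal algorithm uses linear memory. Our method also gives a formula for the optimal expected time under any distribution on $M$ boxes, accurate to half a step. Finally, we show that if one averages $x/T(x)$ rather than $T(x)/x$, the optimum is $\frac{(k+1)^2}{4k}(\ln(M/k)+O(1))$ for $M\ge k$.
\end{abstract}

\section{Introduction}

The \emph{speed-up} of a parallel algorithm compares its running time to that of a single processor. Fraigniaud, Korman and Rodeh \cite{FKR16} asked how much speed-up is available to \emph{non-coordinating} algorithms, in which all processors run the same randomized program with independent coins and never communicate. Such algorithms tolerate crashes well, because no part of the work is entrusted to a particular processor.

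Their test case is the \emph{treasure-hunt} problem. Boxes $1,2,\ldots$ are listed by decreasing importance, and one of them holds a treasure. Each of $k$ searchers opens one box per step, until one of them finds it. Let $T_A(x)$ be the expected time this takes when the searchers run $A$ and the treasure is in box $x$. A lone searcher scanning the list needs $x$ steps, so $T_A(x)/x$ is the inverse of the speed-up at $x$. With full coordination this ratio is about $1/k$.

Two versions of the problem have been solved. For an adversarial placement among infinitely many boxes, the least possible value of $\limsup_x T_A(x)/x$ is $4k/(k+1)^2$ \cite{FKR16}. For a uniform placement among $M$ boxes, Korman and Rodeh \cite{KR16} analyzed
\[
\theta_A=\frac1M\sum_{x=1}^M\frac{T_A(x)}{x}.
\]
Their main theorem says that the best value of $1/\theta_A$ tends to $k(k+1)/(3k-1)$ as $M\to\infty$.\footnote{The introduction of \cite{KR16} defines the speed-up as the arithmetic mean of $x/T_A(x)$, while its proofs concern the harmonic mean $1/\theta_A$. We read the theorem as a statement about $1/\theta_A$. Its upper bound does not hold for the arithmetic mean, which we treat in Section~\ref{sec:arith}.}

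The second speed-up is the larger one, but it is obtained at the expense of the first boxes, which are the ones that matter most. This paper asks how good the average can be when every box must also be found quickly. We say that a family of algorithms $A_M$, one for each number of boxes, has \emph{guarantee} $\rho$ if
\[
T_{A_M}(x)\le \rho x+o(M)\qquad\text{uniformly over }1\le x\le M.
\]
Thus $1/\rho$ is a worst-case speed-up. Some additive term is needed when $\rho<1$, since $T_A(1)\ge1$. Our impossibility result allows $o(M)$, while our optimal algorithms need only $1$.

\subsection{Our Results}

Fix $k\ge2$. For $u\in[0,1]$ let
\begin{equation}\label{eq:curve}
\rho_u=\frac{k(1+u)^2}{(k+u)(ku+1)},
\qquad
\theta_u=\frac{3k-1}{k(k+1)}+\frac{(k-1)^2\,u}{k(k+1)(k+u)}\left(\frac{ku}{ku+1}\right)^{k}.
\end{equation}
As $u$ goes from $0$ to $1$, $\rho_u$ strictly decreases from $1$ to $4k/(k+1)^2$, and $\theta_u$ strictly increases. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is the following.
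\begin{quote}
\emph{Among all families with guarantee $\rho_u$, the least possible value of $\liminf_{M}\theta_{A_M}$ is exactly $\theta_u$. No guarantee below $\rho_1$ is possible, and no limiting average below $\theta_0$ is possible.}
\end{quote}
The main theorem of \cite{KR16} is the end $u=0$ of this curve. Since $\theta_u>\theta_0$ for $u>0$, every family that attains their bound has worst-case speed-up at most $1$, however large $k$ is.

At the other end, two searchers can have the optimal worst-case speed-up $9/8$ together with $1/\theta_1=162/139$. For three searchers the numbers are $4/3$ and $768/539$. For fixed $u>0$ and $k\to\infty$, the two losses relative to full coordination are
\[
k\rho_u\to\frac{(1+u)^2}{u},\qquad k\theta_u\to3+ue^{-1/u}.
\]
So the optimal worst-case factor $4$ goes with an average factor of $3+1/e$. A worst-case factor of $16/3$ already permits an average factor below $3.02$.

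The whole curve is attained by Algorithm~\ref{alg:priority}, which is given a positive number $q(x)$ for each box. For the point $u$ we use
\begin{equation}\label{eq:qu}
q_u(x)=\left(\frac{x}{\max(1,\,c_uM/x)^{u}}\right)^{\frac1{k-1}},
\qquad\text{where}\quad c_u=\left(\frac{ku}{ku+1}\right)^{k-1}.
\end{equation}

\begin{algorithm}
\caption{The priority algorithm $A_q$. Here $P$ is a fixed prime with $2(k+1)M<P\le4(k+1)M$.}\label{alg:priority}
\begin{algorithmic}
\State choose $a,b$ independently and uniformly from $\{0,\ldots,P-1\}$
\State for a box $x$, let $U_x=\bigl(1+((ax+b)\bmod P)\bigr)/P$, and call $q(x)/U_x$ its \emph{key}
\State open the boxes by increasing key, breaking ties by index
\end{algorithmic}
\end{algorithm}

For fixed $k$ and fixed rational $u$, this takes $O(\log M)$ bits of memory. This improves on \cite{KR16} already for $u=0$. There, the optimal algorithm uses $\Omega(M)$ bits, and the variant with logarithmic memory is shown to have speed-up $k/3$, which for $k\le3$ is no better than one searcher. As in the earlier papers, time counts only the boxes opened. If local computation also matters, a variant comes within a factor $1+\epsilon$ of the curve with a number of key comparisons per step, and a total number of random bits, that do not depend on $M$.

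Our main tool is an expression for the search time as a sum over \emph{pairs} of boxes. One and the same sum bounds the weighted time of every algorithm from below and the time of Algorithm~\ref{alg:priority} from above, with a gap of half a step. It has two further consequences.
\begin{itemize}
\item For \emph{every} non-coordinating algorithm $A$ on $M$ boxes there is a $q$ with $T_{A_q}(x)\le T_A(x)+\frac12$ for all $x$ (Theorem~\ref{thm:dominate}). Also, the optimal expected time under any distribution on $M$ boxes is given by an explicit formula, up to half a step (Corollary~\ref{cor:formula}).
\item For $M\ge k$, the best arithmetic mean of $x/T_A(x)$ is $\frac{(k+1)^2}{4k}\left(\ln\frac Mk+O(1)\right)$, with an absolute constant in the $O(1)$ (Theorem~\ref{thm:arith}). This gives the asymptotics of the speed-up as it is literally defined in \cite{KR16}.
\end{itemize}

\subsection{Related Work}

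The closest work after \cite{FKR16,KR16} concerns Bayesian search \cite{KR17,FKR19}. It gives an algorithm $A^\star$ that minimizes $\sum_xp(x)T_A(x)$ for any known distribution $p$, and hence minimizes $\theta_A$ when $p(x)\propto1/x$. This algorithm remembers the boxes it opened, and \cite{KR17} evaluates its running time for uniform and Pareto distributions. It is also shown there that the algorithm of \cite{FKR16} satisfies $T(x)\le\rho_1x+10$. These results optimize one measure at a time. We take from this line of work the description of algorithms by matrices, the form of the best single column of such a matrix, and the use of weighted averages to bound the worst case.

Ranking items by a weight divided by a uniform random number is known as sequential Poisson sampling \cite{Ohl98} or priority sampling \cite{DLT07}. The boxes that Algorithm~\ref{alg:priority} has not yet opened form such a sample. Thorup \cite{Tho13} analyzed priority sampling under pairwise independence, for the purpose of estimating sums, and the hash functions we use go back to Carter and Wegman \cite{CW79}. Korman and Rodeh \cite{KR18} noted that a random cyclic shift can replace a uniformly random order, an idea we use in Section~\ref{sec:bits}. Summing delays over pairs is a familiar technique in scheduling, see for example \cite{MPT94}.

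Trade-offs between performance under a prediction and performance in the worst case have been studied for other search problems, under the names consistency and robustness \cite{Ang20,ALP24}. Those two papers concern a single searcher. In our problem a single searcher faces no trade-off, since scanning the list in order is optimal for both measures.

\section{Preliminaries}

\subsection{Setup}

Throughout, $k\ge2$ and $\beta=1/(k-1)$, so that $k\beta=1+\beta$. The boxes are $\{1,\ldots,M\}$. An algorithm is a probability distribution over sequences of boxes, and may depend on $k$ and $M$. The searchers draw their sequences independently. We write $z_+=\max(z,0)$. The monotonicity of $\rho_u$ stated above follows from
\begin{equation}\label{eq:rho}
\rho_u=1-\frac{(k-1)^2u}{(k+u)(ku+1)}=1-\frac{(k-1)^2}{k^2+1+k(u+1/u)}\qquad(0<u\le1).
\end{equation}

\subsection{From Algorithms to Matrices}

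Following \cite{FKR16}, let $N(x,t)$ be the probability that a given searcher does not open box $x$ during its first $t$ steps. Then $N(x,0)=1$, and by independence
\[
T_A(x)=\sum_{t=0}^\infty N(x,t)^k .
\]
A searcher opens at most $t$ boxes in $t$ steps. Hence every set $X$ of boxes satisfies the \emph{column requirement}
\begin{equation}\label{eq:column}
\sum_{x\in X}\bigl(1-N(x,t)\bigr)\le t .
\end{equation}

\section{Comparing Boxes in Pairs}

The following function will measure how much one box delays another.

\begin{definition}
Let $V$ be the maximum of $k$ independent uniform variables on $[0,1]$. For $r>0$, the \emph{delay} is
\[
d(r)=\E\,(1-rV)_+=
\begin{cases}
1-\frac{k}{k+1}\,r & r\le1,\\[2pt]
\frac1{k+1}\,r^{-k} & r\ge1.
\end{cases}
\]
For a positive function $q$ on the boxes, let $\tau_q(x)=\sum_{y=1}^M d\bigl(q(y)/q(x)\bigr)$.
\end{definition}

The function $d$ is continuous and decreasing, takes values in $[0,1]$, and has $d(1)=1/(k+1)$. Multiplying $q$ by a constant changes neither $\tau_q$ nor $A_q$.

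\begin{lemma}\label{lem:alg}
For every positive $q$ and every box $x$,
\[
T_{A_q}(x)\le\tau_q(x)+1-\frac1{2(k+1)}.
\]
\end{lemma}
\begin{proof}
For one searcher and $x\ne y$, the variables $U_x$ and $U_y$ are independent and uniform on $\{1/P,2/P,\ldots,1\}$, because $P>M$ is prime.

Fix $x$, and condition on the values of $U_x$ at all $k$ searchers. Let $U^*$ be the largest of them, and consider the first searcher that has this value. For each $y\ne x$, its variable $U_y$ is still uniform. It opens $y$ before $x$ only if $U_y\ge rU^*$, where $r=q(y)/q(x)$. This has conditional probability at most $(1-rU^*)_++1/P$.

Now $U^*$ is distributed as $\lceil PV\rceil/P$, which is at least $V$. So the unconditional probability is at most $d(r)+1/P$. Box $x$ is found no later than the step at which this searcher opens it, and therefore
\[
T_{A_q}(x)\le1+\sum_{y\ne x}d\left(\frac{q(y)}{q(x)}\right)+\frac MP
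\le 1+\tau_q(x)-\frac1{k+1}+\frac1{2(k+1)}.\qedhere
\]
\end{proof}

With the right weights, no algorithm does much better.

\begin{lemma}\label{lem:pairs}
Let $X$ be a set of boxes, let $w:X\to(0,\infty)$, and let $q=w^{-\beta}$. Every algorithm $A$ satisfies
\[
\sum_{x\in X}w(x)\left(T_A(x)-\frac12\right)\ \ge\ L(w):=\sum_{x,y\in X}w(x)\,d\left(\frac{q(y)}{q(x)}\right).
\]
\end{lemma}
\begin{proof}
We may assume that $X$ is not empty and that $T_A$ is finite on $X$. Extend $N(x,\cdot)$ to all real $t\ge0$ by linear interpolation. Then \eqref{eq:column} still holds, and by convexity
\begin{equation}\label{eq:half}
\int_0^\infty N(x,t)^k\,dt\le\sum_{t=0}^\infty\frac{N(x,t)^k+N(x,t+1)^k}{2}=T_A(x)-\frac12.
\end{equation}

We first compare each column with the optimal column of \cite{FKR16,KR17}. For $z\ge\min q$ let
\[
n_x(z)=\min\left(1,\frac{q(x)}z\right),\qquad t(z)=\sum_{y\in X}\bigl(1-n_y(z)\bigr).
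\]
Fix $z$, and abbreviate $n_x=n_x(z)$ and $N_x=N(x,t(z))$. By \eqref{eq:column}, $\sum_x(N_x-n_x)\ge0$. If $n_x<1$, then $w(x)n_x^{k-1}=z^{1-k}$. If $n_x=1$, then $w(x)n_x^{k-1}\le z^{1-k}$ and $N_x-n_x\le0$. In both cases, convexity gives
\[
w(x)\bigl(N_x^k-n_x^k\bigr)\ge k\,w(x)n_x^{k-1}(N_x-n_x)\ge kz^{1-k}(N_x-n_x).
\]
Summing over $x$, we get $\sum_xw(x)N(x,t(z))^k\ge\sum_xw(x)n_x(z)^k$.

Next we integrate, using $z$ as the variable. The function $t(z)$ starts at $0$ and is continuous, increasing and piecewise smooth, with $t'(z)=\sum_{y:\,q(y)<z}q(y)/z^2$. Hence
\[
\sum_{x\in X}w(x)\int_0^\infty N(x,t)^k\,dt
\ge\sum_{x,y\in X}w(x)\int_{q(y)}^\infty n_x(z)^k\,\frac{q(y)}{z^2}\,dz .
\]
With $r=q(y)/q(x)$ and the substitution $s=q(y)/z$, the last integral becomes
\[
\int_0^1\min(1,s/r)^k\,ds=\int_0^1\Pr[rV\le s]\,ds=d(r).
\]
Together with \eqref{eq:half}, this proves the lemma.
\end{proof}

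We will also use a symmetric form of $L$. For $a\ge b>0$, the identity $k\beta=1+\beta$ gives
\begin{equation}\label{eq:K}
K(a,b)=K(b,a):=a\,d\bigl((a/b)^\beta\bigr)+b\,d\bigl((b/a)^\beta\bigr)
=b\left(1-\frac{k-1}{k+1}\left(\frac ba\right)^{\beta}\right),
\end{equation}
and so
\begin{equation}\label{eq:L}
L(w)=\frac12\sum_{x,y\in X}K\bigl(w(x),w(y)\bigr)
=\frac1{k+1}\sum_{x}w(x)+\sum_{x<y}K\bigl(w(x),w(y)\bigr).
\end{equation}

\section{Upper Bound}

We bound the speed-up from above, that is, we bound $\theta_A$ from below.

\begin{theorem}\label{thm:upper}
Fix $k\ge2$, and for each $M$ let $A_M$ be an algorithm on $M$ boxes.
\begin{enumerate}
\item Without further assumptions, $\liminf_{M}\theta_{A_M}\ge\theta_0$.
\item If the family has guarantee $\rho_u$, where $u\in[0,1]$, then $\liminf_{M}\theta_{A_M}\ge\theta_u$.
\item If the family has guarantee $\rho>0$, then $\rho\ge\rho_1$.
\end{enumerate}
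\end{theorem}

Part 1 is the bound of \cite{KR16}, and part 3 is a version of the bound of \cite{FKR16} for finitely many boxes. All three parts will follow from one inequality. We apply Lemma~\ref{lem:pairs} with the weight $1/x$, increased on the first boxes. The extra weight acts as a Lagrange multiplier for the guarantee, so it should be placed only where the guarantee is tight.

\subsection{The Optimal Weights}

For $u\in[0,1]$ and $\xi\in(0,1]$, with $c_u$ as in \eqref{eq:qu}, define
\[
W_u(\xi)=\frac{\max(1,c_u/\xi)^u}{\xi},\qquad Q_u=W_u^{-\beta},\qquad
h_u(\xi)=\frac1\xi\int_0^1d\left(\frac{Q_u(\eta)}{Q_u(\xi)}\right)d\eta .
\]
Note that $q_u(x)$ is proportional to $Q_u(x/M)$. The function $h_u$ is the continuous counterpart of $\tau_{q_u}(x)/x$.

\begin{claim}\label{clm:profile}
The function $h_u$ is continuous, non-increasing and at most $\rho_u$. It equals $\rho_u$ on $(0,c_u]$, and $\int_0^1h_u(\xi)\,d\xi=\theta_u$.
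\end{claim}

The calculation is in Appendix~\ref{apx:profile}. The value of $c_u$ is chosen to make $h_u$ constant to its left.

Since $Q_u$ is increasing, the integrand defining $h_u$ is non-increasing in $\eta$ and lies in $[0,1]$. Comparing sums with integrals, we get for every box $x$ and every integer $1\le n\le M$:
\begin{equation}\label{eq:sums}
\tau_{q_u}(x)\le x\,h_u(x/M),\qquad
\sum_{y=n}^M d\left(\frac{q_u(y)}{q_u(x)}\right)\ge x\,h_u(x/M)-n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $T=T_{A_M}$, and suppose that $T(x)\le\rho x+e_M$ for all $x$, where $0\le e_M=o(M)$. Fix $v\in[0,1)$ and $\epsilon\in(0,1)$. Let $n=\lceil\epsilon M\rceil$ and $X=\{n,\ldots,M\}$, and set
\[
\lambda(\xi)=\max(1,c_v/\xi)^v-1\ge0,\qquad
w(x)=\frac{W_v(x/M)}{M}=\frac{1+\lambda(x/M)}{x}.
\]
As $w^{-\beta}$ is proportional to $q_v$, Lemma~\ref{lem:pairs} and \eqref{eq:sums} give
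\[
\sum_{x\in X}\bigl(1+\lambda(x/M)\bigr)\frac{T(x)}x
\ge\sum_{x\in X}\bigl(1+\lambda(x/M)\bigr)h_v(x/M)-n\sum_{x\in X}w(x).
\]
The guarantee gives
\[
\sum_{x\in X}\lambda(x/M)\frac{T(x)}x\le\rho\sum_{x\in X}\lambda(x/M)+e_M\sum_{x\in X}w(x).
\]
By Claim~\ref{clm:profile}, $h_v=\rho_v$ wherever $\lambda>0$. Subtracting the second inequality from the first,
\[
\sum_{x\in X}\frac{T(x)}x\ge\sum_{x\in X}h_v(x/M)+(\rho_v-\rho)\sum_{x\in X}\lambda(x/M)-(n+e_M)\sum_{x\in X}w(x).
\]
Divide by $M$ and let $M\to\infty$. The functions $h_v$, $\lambda$ and $W_v$ are continuous on $[\epsilon,1]$, so
\[
\Theta(\epsilon):=\liminf_{M\to\infty}\frac1M\sum_{x\in X}\frac{T(x)}x
\ \ge\ \int_\epsilon^1h_v+(\rho_v-\rho)\int_\epsilon^1\lambda-\epsilon\int_\epsilon^1W_v .
\]
On $[\epsilon,1]$ we have $W_v(\xi)\le\epsilon^{-v}/\xi$. Hence $\epsilon\int_\epsilon^1W_v\le\epsilon^{1-v}\ln(1/\epsilon)$, which tends to $0$ with $\epsilon$ because $v<1$. Also, $\int_0^1\lambda=c_vv/(1-v)$.

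The quantity $\Theta(\epsilon)$ is at most $\liminf_M\theta_{A_M}$. It is also at most $\rho$, since $T(x)/x\le\rho+e_M/n$ on $X$. Letting $\epsilon\to0$, we conclude that
\begin{equation}\label{eq:master}
\min\Bigl(\rho,\ \liminf_{M\to\infty}\theta_{A_M}\Bigr)\ \ge\ \theta_v+(\rho_v-\rho)\,\frac{c_vv}{1-v}
\qquad\text{for all }v\in[0,1).
\end{equation}

For $v=0$ we have $\lambda=0$, so nothing needs to be subtracted and the lower bound on $\liminf_M\theta_{A_M}$ does not use the guarantee. This is part 1. For part 2, take $v=u$ if $u<1$. If $u=1$, then $\rho_v\ge\rho_1$, so the limit inferior is at least $\theta_v$ for all $v<1$, and hence at least $\theta_1$. Finally, if $\rho<\rho_1$, the right side of \eqref{eq:master} tends to infinity as $v\to1$, while the left side is at most $\rho$. This proves part 3. \qed

\section{Matching Lower Bound}

\begin{theorem}\label{thm:lower}
For all $k\ge2$, $M\ge1$ and $u\in[0,1]$, the algorithm $A=A_{q_u}$ satisfies
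\[
T_A(x)\le\rho_ux+1\quad\text{for all }x,
\qquad\text{and}\qquad
\theta_A\le\theta_u+\frac{1+\ln M}{M}.
\]
For fixed $k$ and fixed rational $u$, each searcher needs $O(\log M)$ bits of memory.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:alg} and \eqref{eq:sums}, $T_A(x)\le x\,h_u(x/M)+1$. The first bound follows from $h_u\le\rho_u$. Since $h_u$ is non-increasing,
\[
\theta_A\le\frac1M\sum_{x=1}^Mh_u(x/M)+\frac1M\sum_{x=1}^M\frac1x\le\int_0^1h_u+\frac{1+\ln M}M,
\]
which is the second bound.

A searcher stores $M$, $P$, $a$, $b$ and the last box it opened. It finds the next box by running through all indices, keeping the least pair (key, index) that exceeds the pair of the last box. If $u$ is rational with denominator $j$, then $c_u$ is rational, and a key raised to the power $j(k-1)$ is a ratio of two integers of $O(\log M)$ bits. So keys can be compared exactly within this memory.
\end{proof}

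\subsection{Algorithm with $O(1)$ random bits}\label{sec:bits}

The implementation above makes $O(M)$ key comparisons per step. This can be avoided at a small cost. Fix an integer $m\ge1$. Algorithm $B_{q,m}$ chooses a single uniform shift $s\in\{0,\ldots,m-1\}$, sets
\[
U_x=\frac{1+((x+s)\bmod m)}{m},
\]
and opens the boxes by increasing key $q(x)/U_x$, breaking ties by index. If $q$ is non-decreasing, as $q_u$ is, then each residue class modulo $m$ is opened in its natural order. The searcher therefore only has to merge $m$ sorted lists, using $m$ counters and at most $m$ key comparisons per step.

\begin{claim}\label{clm:bits}
If $q$ is non-decreasing, then $T_{B_{q,m}}(x)\le\left(1+\frac{k+1}m\right)\tau_q(x)+m$ for all $x$.
\end{claim}
\begin{proof}
Fix a shift, some $z>0$, and $i\in\{1,\ldots,m\}$. The boxes with $q(y)\le zi/m$ form an initial segment, of length $G_i$ say. At most $1+G_i/m$ of them have $U_y=i/m$. So the number of boxes with key at most $z$ is bounded by
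\[
m+\frac1m\sum_{i=1}^mG_i\ \le\ m+\sum_{y=1}^M\left[\left(1-\frac{q(y)}z\right)_++\frac{\mathbf 1[q(y)\le z]}{m}\right].
\]
This bound holds for every shift and is non-decreasing in $z$. The smallest of the $k$ keys given to $x$ is distributed as $q(x)m/\lceil mV\rceil$, which is at most $q(x)/V$. Writing $r_y=q(y)/q(x)$, we obtain
\[
T_{B_{q,m}}(x)\le m+\sum_{y=1}^M\left[d(r_y)+\frac{\Pr[r_yV\le1]}m\right].
\]
It remains to note that $\Pr[rV\le1]=\min(1,r^{-k})\le(k+1)d(r)$.
\end{proof}

For $\epsilon\in(0,1)$, take $q=q_u$ and let $m$ be the least power of two that is at least $(k+1)/\epsilon$. As in the proof of Theorem~\ref{thm:lower}, the algorithm has $T(x)\le(1+\epsilon)\rho_ux+m$ and $\theta\le(1+\epsilon)\theta_u+m(1+\ln M)/M$. Each searcher flips only $\log_2m$ coins in the entire search.

\section{Other Distributions and Objectives}

Lemmas~\ref{lem:alg} and~\ref{lem:pairs} hold for arbitrary weights. They therefore give the running time of the optimal Bayesian algorithm $A^\star$ of \cite{KR17,FKR19}, up to half a step.

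\begin{corollary}\label{cor:formula}
Let $k\ge2$, let $p(1)\ge\cdots\ge p(M)>0$ be a distribution, and let
\[
L(p)=\frac1{k+1}+\sum_{x<y}p(y)\left(1-\frac{k-1}{k+1}\left(\frac{p(y)}{p(x)}\right)^{\frac1{k-1}}\right).
\]
Every algorithm has $\sum_xp(x)T_A(x)\ge L(p)+\frac12$, and Algorithm~\ref{alg:priority} with $q=p^{-\beta}$ achieves at most $L(p)+1$.
\end{corollary}
\begin{proof}
Apply the two lemmas with $w=p$, and use \eqref{eq:K} and \eqref{eq:L}.
\end{proof}

More generally, priority algorithms come within half a step of any algorithm on all boxes at once. Here $q$ may be an arbitrary table, so we make no claim about memory.

\begin{theorem}\label{thm:dominate}
For $k\ge2$ and every algorithm $A$ on $M$ boxes, there is a positive $q$ such that $T_{A_q}(x)\le T_A(x)+\frac12$ for all $x$.
\end{theorem}
\begin{proof}
We may assume that $T_A$ is finite. Indeed, a searcher can simulate $A$ and open a new box whenever $A$ asks for one that is already open, and this delays no box.

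Let $X$ be the set of all boxes. Differentiating the right side of \eqref{eq:K}, we find for $a\ge b$ that
\[
\frac{\partial K}{\partial a}=\frac{(b/a)^{1+\beta}}{k+1}=d\bigl((a/b)^\beta\bigr),\qquad
\frac{\partial K}{\partial b}=1-\frac{k}{k+1}\left(\frac ba\right)^\beta=d\bigl((b/a)^\beta\bigr).
\]
The two expressions agree at $a=b$, so the symmetric function $K$ is continuously differentiable. By \eqref{eq:L}, $\partial L/\partial w(x)=\tau_q(x)$, where $q=w^{-\beta}$.

Let $\delta=1/(2(k+1)M)$. Over positive $w$ with $\sum_xw(x)=1$, maximize
\[
L(w)-\sum_xw(x)\left(T_A(x)-\frac12\right)+\delta\sum_x\ln w(x).
\]
The first two terms are bounded and the last tends to $-\infty$ at the boundary, so the maximum is attained. At a maximizer there is a Lagrange multiplier $\mu$ with
\[
\tau_q(x)-T_A(x)+\frac12+\frac{\delta}{w(x)}=\mu\qquad\text{for all }x.
\]
Multiply by $w(x)$ and sum over $x$. Lemma~\ref{lem:pairs} then gives $\mu\le\delta M$. Hence $\tau_q(x)\le T_A(x)-\frac12+\frac1{2(k+1)}$ for all $x$, and Lemma~\ref{lem:alg} completes the proof.
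\end{proof}

\section{The Arithmetic Mean}\label{sec:arith}

We return to the mean of $x/T_A(x)$. It is unbounded, because an algorithm gains a lot by starting with the last boxes. Its growth is governed by the constant of the adversarial problem.

\begin{theorem}\label{thm:arith}
For all $M\ge k\ge2$,
\[
\frac{(k+1)^2}{4k}\left(\ln\frac Mk-2\right)\ \le\ \sup_A\frac1M\sum_{x=1}^M\frac{x}{T_A(x)}\ \le\ \frac{(k+1)^2}{4k}\left(\ln\frac Mk+12\right).
\]
\end{theorem}

The left inequality comes from running Algorithm~\ref{alg:priority} on the reversed list. For the right one, we apply Lemma~\ref{lem:pairs} with $w=T_A^{-2}$ and write $L(w)$ as the integral of a square. The details are in Appendix~\ref{apx:arith}.

\appendix

\section{Appendix}

\subsection{Proof of Claim~\ref{clm:profile}}\label{apx:profile}

We drop the subscript $u$ from $c$, $Q$ and $h$, and write $\sigma=c^\beta=ku/(ku+1)$. The ratio $Q(\eta)/Q(\xi)$ equals $(\eta/\xi)^{(1+u)\beta}$ when both points are at most $c$, and $(\eta/\xi)^\beta$ when both are at least $c$. By the formula for $d$,
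\[
\xi h(\xi)=\xi-\frac{k}{k+1}I(\xi)+\frac1{k+1}J(\xi),
\]
where
\[
I(\xi)=\int_0^\xi\frac{Q(\eta)}{Q(\xi)}\,d\eta,\qquad
J(\xi)=\int_\xi^1\left(\frac{Q(\xi)}{Q(\eta)}\right)^kd\eta .
\]
In particular, $h$ is continuous. For $\xi\ge c$, the identity $k\beta=1+\beta$ gives $J(\xi)=(k-1)\xi(1-\xi^\beta)$. We consider the two ranges in turn. When $u=0$ we have $c=0$, so the first range is empty and all terms with a factor of $c$ vanish.

\begin{enumerate}
\item Let $0<\xi\le c$. Put $\kappa=k(1+u)\beta$, so that $\kappa-1=(ku+1)/(k-1)$. The choice of $c$ gives $J(c)=(k-1)c(1-\sigma)=c/(\kappa-1)$. Therefore
\[
J(\xi)=\frac{\xi-c(\xi/c)^\kappa}{\kappa-1}+\left(\frac\xi c\right)^\kappa J(c)=\frac{(k-1)\xi}{ku+1},
\qquad
I(\xi)=\frac{\xi}{1+(1+u)\beta}=\frac{(k-1)\xi}{k+u}.
\]
By \eqref{eq:rho},
\[
h(\xi)=1-\frac{k-1}{k+1}\left(\frac k{k+u}-\frac1{ku+1}\right)=1-\frac{(k-1)^2u}{(k+u)(ku+1)}=\rho_u .
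\]

\item Let $\xi\ge c$. Splitting the integral at $c$,
\[
I(\xi)=\left(\frac c\xi\right)^\beta\frac{(k-1)c}{k+u}+\frac{k-1}k\left(\xi-c\left(\frac c\xi\right)^\beta\right)
=\frac{k-1}k\,\xi\left(1-\frac u{k+u}\left(\frac c\xi\right)^{1+\beta}\right).
\]
Hence
\[
h(\xi)=1-\frac{k-1}{k+1}\left(\xi^\beta-\frac u{k+u}\left(\frac c\xi\right)^{1+\beta}\right),
\]
which is decreasing in $\xi$.
\end{enumerate}

Thus $h$ is non-increasing and at most $\rho_u$. For $u=0$, this bound is read from the last formula and $\rho_0=1$. Using $h=h(c)$ on $(0,c]$, we compute
\begin{align*}
\frac{k+1}{k-1}\int_0^1(1-h)
&=c\left(\sigma-\frac u{k+u}\right)+\frac{k-1}k(1-c\sigma)-\frac{u}{k+u}(k-1)c(1-\sigma)\\
&=\frac{k-1}k+cu\,\frac{(k+u)-(ku+1)-(k-1)}{(k+u)(ku+1)}\\
&=\frac{k-1}k-\frac{(k-1)cu^2}{(k+u)(ku+1)}.
\end{align*}
Since $1-\frac{(k-1)^2}{k(k+1)}=\frac{3k-1}{k(k+1)}$ and $\frac{cu}{ku+1}=\frac{\sigma^k}{k}$, this gives $\int_0^1h=\theta_u$. \qed

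\subsection{Proof of Theorem~\ref{thm:arith}}\label{apx:arith}

Write $\rho=\rho_1=4k/(k+1)^2$ and $\ell=\ln(M/k)\ge0$. Note that $1/k\le\rho\le\min(1,4/k)$.

For the left inequality, run $A_{q_1}$ on the reversed list. By Theorem~\ref{thm:lower}, box $M+1-j$ is found in expected time at most $\rho j+1$. The mean is then at least
\[
\sum_{j=1}^M\frac{1-(j-1)/M}{\rho j+1}
\ge\int_1^{M+1}\frac{ds}{\rho s+1}-\frac1\rho
=\frac1\rho\left(\ln\left(1+\frac{\rho M}{1+\rho}\right)-1\right)
\ge\frac{\ell-2}{\rho}.
\]

For the right inequality, fix an algorithm and write $T=T_A$. The mean is at most $\sum_x1/T(x)$. Boxes with $T(x)>M/k$ contribute at most $k\le4/\rho$ to this sum. Let $X$ be the set of the other boxes, and let $S=\sum_{x\in X}1/T(x)$. It suffices to show that $S\le(\ell+8)/\rho$.

For $x\in X$ let $v_x=\ln T(x)\in[0,\ell]$, and let $\gamma=1+2\beta=\frac{k+1}{k-1}$. Lemma~\ref{lem:pairs} with $w=T^{-2}$, together with \eqref{eq:K} and \eqref{eq:L}, gives
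\[
S\ \ge\ \frac12\sum_{x,y\in X}\frac{e^{-|v_x-v_y|}-\gamma^{-1}e^{-\gamma|v_x-v_y|}}{T(x)T(y)} .
\]
Define $g(s)=e^{-s}-e^{-\gamma s}$ for $s\ge0$, and $g(s)=0$ for $s<0$. Since $\frac{\gamma-1}{\gamma+1}=\frac1k$, direct integration shows that for $\Delta\ge0$,
\[
\int_0^\infty g(s)g(s+\Delta)\,ds=\frac{e^{-\Delta}-\gamma^{-1}e^{-\gamma\Delta}}{2k},
\qquad
\int_0^\infty g(s)\,ds=\frac2{k+1}.
\]
Hence the function $F(s)=\sum_{x\in X}g(s-v_x)/T(x)$ satisfies $S\ge k\int_0^\infty F^2$.

Let $\phi(s)=1$ on $[0,\ell]$ and $\phi(s)=4e^{\ell-s}$ for $s>\ell$, so that $\int_0^\infty\phi^2=\ell+8$. For $x\in X$ and $\Delta=\ell-v_x\ge0$,
\[
\int_0^\infty\bigl(\phi(s)-1\bigr)g(s-v_x)\,ds
=\int_0^\infty(4e^{-s}-1)\,g(s+\Delta)\,ds
=e^{-\Delta}-\left(\frac4{\gamma+1}-\frac1\gamma\right)e^{-\gamma\Delta}.
\]
This is non-negative, because $\gamma>1$ and $\frac4{\gamma+1}\le1+\frac1\gamma$. It follows that $\int_0^\infty\phi F\ge2S/(k+1)$. By the Cauchy--Schwarz inequality,
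\[
\frac{4S^2}{(k+1)^2}\le(\ell+8)\int_0^\infty F^2\le(\ell+8)\frac Sk,
\]
and so $S\le(\ell+8)/\rho$. \qed

\end{document}
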